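# Polynomial Distortion of Kernel Embeddings of Transition Manifolds in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the distortion of the kernel mean embedding on the transition manifold of a high-dimensional metastable diffusion. Bittracher, Klus, Hamzi, Koltai and Schütte obtained such a bound for well-separated transition densities, under two additional hypotheses, with a constant that is typically exponential in the dimension. For overdamped Langevin dynamics we remove both hypotheses. Every characteristic kernel gives a bi-Lipschitz embedding of the densities started in a compact interior set, uniformly for lag times bounded away from zero. If the potential is a Lipschitz perturbation of a strongly convex one, the Gaussian kernel embeds any regular transition manifold with distortion polynomial in the dimension, for all pairs of points. The degree of the polynomial is nearly linear in the inverse temperature. Lower bounds valid for all normalized kernels show that the degree in the underlying contraction estimate is optimal up to constant and logarithmic factors.

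## 1 Introduction

The long-time behavior of a metastable system with many degrees of freedom can often be described by a few reaction coordinates. The transition manifold framework [6], developed further in [7], obtains such coordinates from the transition densities $p^\tau_x$. For a lag time $\tau$ between the fast and the slow time scales, these densities lie close to a low-dimensional manifold $\mathbb M$ in $L^2_{1/\rho}$, where $\rho$ is the invariant density. A parametrization of $\mathbb M$ then resolves the slow eigenfunctions.

Distances in $L^2_{1/\rho}$ are hard to estimate from simulations. Bittracher, Klus, Hamzi, Koltai and Schütte [5] therefore replaced them by distances between kernel mean embeddings $\mu(p^\tau_x)$ in a reproducing kernel Hilbert space $\mathbb H$. Their main theoretical result bounds the resulting distortion. It has three limitations. It assumes a uniform bound on the Mercer coefficients of differences of transition densities, as well as a pointwise mixture decomposition of these densities. It covers only pairs at distance at least some $\delta_0$, and grows like $1/\delta_0$. Finally, it is typically exponential in the state space dimension $n$.

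This article removes the three limitations for overdamped Langevin dynamics. Suppose that the potential is the sum of a $1$-strongly convex and a $b$-Lipschitz function on a convex domain of diameter at most $n$, where $n\ge2$. For the Gaussian kernel of bandwidth $n$, every $\tau\ge C\log n$ and every $\lambda\ge0$, we prove

$$
n^{-C(1+\lambda+b^2\log^2(2+b))}\,\|p-q\|_{L^2_{1/\rho}}\ \le\ \|\mu(p)-\mu(q)\|_{\mathbb H}\ \le\ \|p-q\|_{L^2_{1/\rho}} \tag{1}
$$

with an absolute constant $C$. This holds for all transition densities at distance at least $e^{-\lambda\tau}$. It also holds for *all* pairs on any transition manifold whose charts have constants at most $e^{\lambda\tau}$. No spectral gap, number of wells or upper bound on the Hessian enters.

We know of no improvement of the distortion bound of [5]. Inverse estimates for kernel distances on other classes of measures appear in [11, 18, 21]. They are of Hölder or weaker type, and [18, 21] show that the Gaussian kernel has no Hölder inverse on general classes. Polynomial decay of the Gaussian kernel distance with the dimension is known for mean shifts and moment differences in specific models [19, 22].

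The closest technique is the heat flow monotonicity of Klartag and Putterman [16]. Its strongly log-concave version underlies the dimension-free polynomial approximation announced by Bizeul and Klartag; see [8, 23, 24]. We use this version as a known tool. A metastable density is far from log-concave, however, and a direct comparison with a log-concave density gives an exponent in (1) that is exponential in the inverse temperature. Our main new ingredient is a weighted Bernstein inequality for the generator, which makes this dependence nearly linear.

Our contributions are the following:

1. Every characteristic kernel is bi-Lipschitz on the transition densities started in a compact interior set (Theorem 3.1).
2. The Gaussian kernel satisfies (1) (Theorems 3.7 and 3.9). Hence polynomially many simulations per test point suffice to estimate the embedded distances at any polynomial resolution.
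3. In the estimate for pairs at distance at least $e^{-\lambda\tau}$, no normalized kernel can improve the linear dependence of the exponent on $\lambda$, or its dependence on $b$ by more than logarithmic factors (Theorem 4.1).

Section 2 fixes the setting and recalls the bound of [5]. Section 3 contains the distortion bounds and Section 4 the lower bounds. Open questions are listed in Section 5, and the longer proofs are collected in Appendix A.

## 2 Transition manifolds of Langevin dynamics

Let $\mathbb X\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter $D$. Consider

$$
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t
$$

with normal reflection at $\partial\mathbb X$ [20]. All potentials are smooth in a neighborhood of $\mathbb X$. The letter $C$ without subscript denotes absolute constants.

### 2.1 A measure of nonconvexity

**Definition 2.1.** The potential has *convexity defect* at most $b$ if $V=V_0+V_1$ with $\nabla^2V_0\succeq I$ and $|\nabla V_1|\le b$ on $\mathbb X$.

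Every potential has a finite defect, as the choice $V_0=|x|^2/2$ shows. The normalization is only a choice of units. Suppose the noise is $\sqrt{2/\beta}\,dW_t$, with $\nabla^2V_0\succeq mI$ and $|\nabla V_1|\le G$. Multiplying lengths by $\sqrt{\beta m}$ and times by $m$ gives our setting with $b^2=\beta G^2/m$.

**Example 2.2.** If $V=V_0+w\circ\xi$ for a collective variable $\xi\colon\mathbb X\to\mathbb R^r$, one can take $b=\operatorname{Lip}(w)\operatorname{Lip}(\xi)$. If $e^{-V}$ is the restriction of a mixture of any number of standard Gaussians with centers in a ball of radius $b$, the defect is at most $b$. Two such wells can already produce a relaxation time exponential in $b^2$. △

We add constants so that $\rho=e^{-V}$ and $\rho_0=e^{-V_0}$ are probability densities on $\mathbb X$. We place the origin at the mean of $\rho_0$, so that $|y|\le D$ on $\mathbb X$. For a weight $\nu$, write

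$$
\|u\|_\nu^2=\int |u|^2\,\nu,\qquad R_\nu(u)=\|\nabla u\|_\nu^2/\|u\|_\nu^2 .
$$

We use the following standard facts [3]. A probability density $\nu=e^{-U}$ on a convex set with $\nabla^2U\succeq mI$ satisfies

$$
\operatorname{Var}_\nu(F)\le m^{-1}\|\nabla F\|_\nu^2 . \tag{2}
$$

For $\rho_0$, the logarithmic Sobolev inequality and Herbst's bound read

$$
\operatorname{Ent}_{\rho_0}(v^2)\le2\|\nabla v\|_{\rho_0}^2,\qquad \log\int e^F\rho_0\le\int F\rho_0+\tfrac12\operatorname{Lip}(F)^2 . \tag{3}
$$

Applying (2) to the coordinates and (3) to $F=-V_1$ gives

$$
S:=\int|y|^2\rho_0\le\min\{n,D^2\},\qquad \int V_1\rho_0\le b^2/2 . \tag{4}
$$

### 2.2 Transition densities

Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$ be the self-adjoint operator on $L^2_\rho$ associated with the form $\|\nabla u\|_\rho^2$ on $H^1(\mathbb X)$. It has discrete spectrum, and $x\mapsto\mathbb E_xF(X_t)$ is the continuous version of $e^{-t\mathcal L}F$.

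Let $p^t_x$ be the density of $X_t$ started in $x$. As in [5], the *fuzzy transition manifold* is $\widetilde{\mathbb M}=\{p_x^\tau: x\in\mathbb X\}$. A *transition manifold* is an $r$-dimensional manifold $\mathbb M\subset\widetilde{\mathbb M}$ that comes within distance $\varepsilon$ of every $p^\tau_x$ in the norm $\|\cdot\|_{1/\rho}$. Put

$$
t_0=2+\log(1+D),\qquad B=e^{(1+4b)^2/4}.
$$

**Lemma 2.3.** *For every $t>0$ we have $\sup_x\|p^t_x\|_{1/\rho}<\infty$. For $t\ge t_0$ this supremum is at most $B$.*

*Proof.* See Appendix A. ∎

For two initial laws $\nu,\nu'$, let $p^t_\nu=\int p^t_x\,\nu(dx)$ and

$$
u_t=(p^t_\nu-p^t_{\nu'})/\rho .
$$

Then $\|u_t\|_\rho=\|p^t_\nu-p^t_{\nu'}\|_{1/\rho}$, and $u_{t+s}=e^{-s\mathcal L}u_t$ by reversibility. The next lemma is the classical logarithmic convexity argument [1].

**Lemma 2.4.** *Let $0<t<\tau$, $u_\tau\neq0$ and $\|u_t\|_\rho\le e^{(\tau-t)\Lambda}\|u_\tau\|_\rho$. Then $R_\rho(u_{\tau'})\le\Lambda$ for all $\tau'\ge\tau$, and $\|e^{s\mathcal L}u_\tau\|_\rho\le e^{s\Lambda}\|u_\tau\|_\rho$ for $0\le s\le\tau-t$.*

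*Proof.* By the spectral theorem and Hölder's inequality, $s\mapsto\log\|u_s\|_\rho$ is convex. Its derivative is $-R_\rho(u_s)$. Both claims follow by comparison with the chord over $[t,\tau]$. ∎

### 2.3 The kernel embedding and the known bound

Let $k$ be a continuous positive definite kernel on $\mathbb X$ with reproducing kernel Hilbert space $\mathbb H$, and let $\mu(f)=\int k(y,\cdot)f(y)\,dy$. The kernel is *characteristic* if $\mu$ is injective on probability measures. We always normalize it so that $k(y,y)\le1$. Then

$$
\|\mu(f)\|_{\mathbb H}\le\|f\|_{L^1}\le\|f\|_{1/\rho}. \tag{5}
$$

Thus the embedding does not expand distances, and its distortion is at most the supremum of the *contraction* $\|p-q\|_{1/\rho}/\|\mu(p)-\mu(q)\|_{\mathbb H}$.

In [5, Section 3.2], the expansion is bounded by $\sqrt{\lambda_0\|\rho\|_\infty}$, where $\lambda_0\ge\lambda_1\ge\dots$ are the Mercer eigenvalues. For pairs at distance at least $\delta_0$, the estimates there bound the contraction by

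$$
\frac{|\mathbb X|^{1/2}}{\delta_0(1-\delta^*)\min_i m_i}\sqrt{\frac{c^*}{\lambda_{i_{\max}}}} .
$$

Here $c^*\ge1$ and $\delta^*\in[0,1)$ are the constants in the two hypotheses, and $m_i\le1$ are the masses attracted to the metastable sets. The product of the two bounds is at least $(|\mathbb X|\,\|\rho\|_\infty)^{1/2}/\delta_0$. This is exponential in $n$ as soon as $\rho$ is, for instance, a tensor power of a nonuniform density.

## 3 Condition number of the kernel embedding

### 3.1 Arbitrary characteristic kernels

We first show that no separation is needed. The idea is to bound the Rayleigh quotients of all differences $p^\tau_x-p^\tau_{x'}$ at once. As for heat kernel embeddings [4], we use that finitely many eigenfunctions separate points and tangent vectors.

**Theorem 3.1.** *Let $k$ be characteristic, let $K$ be a compact subset of the interior of $\mathbb X$, and let $\tau_0>0$. There is $c>0$ such that for all $x,x'\in K$ and all $\tau\ge\tau_0$,*

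$$
c\,\|p^\tau_x-p^\tau_{x'}\|_{1/\rho}\le\|\mu(p^\tau_x)-\mu(p^\tau_{x'})\|_{\mathbb H}\le\|p^\tau_x-p^\tau_{x'}\|_{1/\rho}.
$$

*Proof.* We may assume that $K$ is convex and $x\ne x'$. Fix an integer $j$ with $2j>n/2+1$. Interior elliptic regularity and the Sobolev embedding give

$$
\sup_K|\nabla F|\le C_K\|(1+\mathcal L)^jF\|_\rho\qquad\text{for }F\in\operatorname{dom}\mathcal L^j. \tag{6}
$$

Let $u_t=(p^t_x-p^t_{x'})/\rho$. Since $\langle u_t,F\rangle_\rho=e^{-t\mathcal L}F(x)-e^{-t\mathcal L}F(x')$, estimate (6) yields $\|u_{\tau_0/2}\|_\rho\le C_1|x-x'|$.

Choose $F_1,\dots,F_n\in C_c^\infty(\operatorname{int}\mathbb X)$ that equal the coordinate functions near $K$. They lie in $\operatorname{dom}\mathcal L^j$. By (6), their eigenfunction expansions have finite truncations $G_l$ with $\sup_K|\nabla(F_l-G_l)|\le1/(2\sqrt n)$. Hence

$$
\frac{|x-x'|}{2\sqrt n}\le\max_l|G_l(x)-G_l(x')|=\max_l\big|\langle u_{\tau_0},e^{\tau_0\mathcal L}G_l\rangle_\rho\big|\le C_2\|u_{\tau_0}\|_\rho .
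$$

The constants do not depend on $x,x'$. Lemma 2.4 therefore gives a single $\Lambda$ with $R_\rho(u_\tau)\le\Lambda$ for all $x\neq x'$ in $K$ and all $\tau\ge\tau_0$.

By Rellich's theorem, the set $\{u:\int u\rho=0,\ \|u\|_\rho=1,\ R_\rho(u)\le\Lambda\}$ is compact in $L^2_\rho$. On this set, $\|\mu(u\rho)\|_{\mathbb H}$ is continuous, and it is positive because $k$ is characteristic. Let $c$ be its minimum. The upper bound is (5). ∎

**Remark 3.2.** For pairs at distance at least $\delta_0$, the bound on $R_\rho(u_\tau)$ follows directly from Lemmas 2.3 and 2.4. For these pairs the conclusion holds on all of $\mathbb X$.

The constant $c$ is not explicit, and it can be exponentially small in $n$ (Example 4.4). In the rest of this section we derive quantitative bounds for the Gaussian kernel

$$
k(y,y')=e^{-|y-y'|^2/\sigma}.
$$

### 3.2 Contraction bound: the convex part

Extend $\rho_0$ by zero, and let $\gamma_s$ be the density of $N(0,sI)$. The following lemma is the argument of Klartag and Putterman [16, Theorem 2.4] with the curvature term retained, as is also done in [24, Theorem 40].

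**Lemma 3.3.** *For $0\neq g\in H^1(\mathbb X)$ and $s>0$,*

$$
\int_{\mathbb R^n}\frac{((g\rho_0)*\gamma_s)^2}{\rho_0*\gamma_s}\ \ge\ (1+s)^{-R_{\rho_0}(g)}\,\|g\|_{\rho_0}^2 .
$$

*Proof.* See Appendix A. ∎

The left-hand side is controlled by a Gaussian kernel norm.

**Proposition 3.4.** *Let $0\ne f\in H^1(\mathbb X)$ and $g=fe^{-|y|^2/\sigma}/\rho_0$. Then*

$$
\|\mu(f)\|_{\mathbb H}^2\ge e^{-S/\sigma}(1+\sigma/2)^{-R_{\rho_0}(g)}\|g\|_{\rho_0}^2 .
$$

*Proof.* Let $s=\sigma/2$. As $\rho_0$ is centered, Jensen's inequality gives

$$
\frac{\rho_0*\gamma_s(z)}{\gamma_s(z)}=\int e^{z\cdot y/s-|y|^2/(2s)}\rho_0(y)\,dy\ge e^{-S/\sigma}.
$$

We also have $\int\gamma_s(z-y)\gamma_s(z-y')/\gamma_s(z)\,dz=e^{y\cdot y'/s}$, the identity behind the $\chi^2$ method of [14]. Thus the left-hand side in Lemma 3.3 is at most

$$
e^{S/\sigma}\iint (g\rho_0)(y)\,(g\rho_0)(y')\,e^{2y\cdot y'/\sigma}\,dy\,dy'=e^{S/\sigma}\|\mu(f)\|^2_{\mathbb H}. \qquad∎
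$$

### 3.3 Contraction bound: the nonconvex part

We want to apply Proposition 3.4 to $f=u_\tau\rho$. Lemma 2.4 controls the Rayleigh quotient of $u_\tau$ for the weight $\rho$. What we need is its Rayleigh quotient for the weight $\rho\,e^{-V_1-2|y|^2/\sigma}$. A pointwise comparison would cost the exponential of the oscillation of $V_1$, and this factor would end up in the exponent of $\sigma$. We avoid it by using that $u_\tau$ has evolved under the dynamics.

Let $a\ge\max\{2,b\}$, and let $\Psi$ be an $a$-Lipschitz function with $\int\Psi\rho_0=0$. Write $\tilde\rho=e^{-\Psi}\rho$.

**Lemma 3.5.** *For $0\ne u\in H^1(\mathbb X)$ and $h\in L^2_\rho$,*

$$
\|u\|_{\tilde\rho}^2\ge e^{-R_\rho(u)-2a^2}\|u\|_\rho^2, \tag{7}
$$

$$
\|e^{-\mathcal L}h\|_{\tilde\rho}\le e^{2a^2}\|h\|_\rho . \tag{8}
$$

*Proof.* See Appendix A. ∎

These estimates still lose exponential factors. In the next statement, such factors enter only through an iterated logarithm.

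**Proposition 3.6 (Weighted Bernstein inequality).** *If $u\ne0$ and $\|e^{2\mathcal L}u\|_\rho\le e^{2\Lambda}\|u\|_\rho$, then*

$$
R_{\tilde\rho}(u)\le C(\Lambda+a^2\log^2a).
$$

*Proof.* See Appendix A. ∎

The proof combines Davies' exponential weights [10] with the theorem of Crouzeix and Palencia [9]. A similar logarithm occurs in the Markov–Bernstein inequality for the weight $e^{-|x|}$ [17].

### 3.4 Distortion of the transition manifold

**Theorem 3.7.** *There is an absolute constant $C_0$ with the following property. Let $V$ have convexity defect at most $b$, let $\sigma>0$ and $\tau\ge2t_0$, and put*

$$
a=2+b+\frac{4D}{\sigma},\qquad A=e^{3S/(2\sigma)}(2+\sigma)^{C_0a^2\log^2a},\qquad \alpha=\frac{C_0\log(2+\sigma)}{\tau}.
$$

*Let $p=p^\tau_\nu$ and $q=p^\tau_{\nu'}$ for arbitrary initial laws, with $\delta=\|p-q\|_{1/\rho}>0$. Then*

$$
A^{-1}\min\{1,\delta\}^{\alpha}\,\delta\ \le\ \|\mu(p)-\mu(q)\|_{\mathbb H}\ \le\ \delta . \tag{9}
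$$

*If $b=0$, then with $\Lambda=\log(2B/\delta)/(\tau-t_0)$ we also have*

$$
\frac{\delta}{\|\mu(p)-\mu(q)\|_{\mathbb H}}\le e^{3D^2/(2\sigma)}\,(1+\sigma/2)^{\frac12\left(e^{D^2/\sigma}\sqrt\Lambda+2D/\sigma\right)^2}. \tag{10}
$$

*Proof.* Let $u=(p-q)/\rho$, and define $\Lambda$ as in the statement for every $b$. Lemma 2.3 gives $\|u_{t_0}\|_\rho\le2B$, and $\tau-t_0\ge2$. Hence Lemma 2.4 yields

$$
R_\rho(u)\le\Lambda,\qquad\|e^{2\mathcal L}u\|_\rho\le e^{2\Lambda}\|u\|_\rho .
$$

Put $\Psi=V_1+2|y|^2/\sigma-c$, with $c$ chosen so that $\int\Psi\rho_0=0$. Then $\Psi$ is $a$-Lipschitz, and $c\le b^2/2+2S/\sigma$ by (4).

For $f=u\rho$, the function in Proposition 3.4 is $g=ue^{-V_1-|y|^2/\sigma}$. It satisfies $g^2\rho_0=e^{-c}u^2\tilde\rho$. By (7),

$$
\|g\|_{\rho_0}^2\ge e^{-2S/\sigma-\Lambda-3a^2}\delta^2 .
$$

The product rule gives $R_{\rho_0}(g)^{1/2}\le R_{\tilde\rho}(u)^{1/2}+a$. So $R_{\rho_0}(g)\le C(\Lambda+a^2\log^2a)$ by Proposition 3.6. Proposition 3.4 now shows

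$$
\|\mu(p)-\mu(q)\|_{\mathbb H}\ge e^{-3S/(2\sigma)}(2+\sigma)^{-C(\Lambda+a^2\log^2a)}\,\delta .
$$

Since $\tau-t_0\ge\max\{2,\tau/2\}$ and $\log(2B)\le Ca^2$, we have $\Lambda\le Ca^2+(2/\tau)\log\max\{1,1/\delta\}$. This proves the lower bound in (9). The upper bound is (5).

If $b=0$, then $\rho=\rho_0$ and $g=ue^{-|y|^2/\sigma}$. Therefore $\|g\|_{\rho_0}\ge e^{-D^2/\sigma}\delta$ and $R_{\rho_0}(g)^{1/2}\le e^{D^2/\sigma}\sqrt\Lambda+2D/\sigma$. Proposition 3.4 and $S\le D^2$ give (10). ∎

On the whole fuzzy transition manifold, the inverse embedding is thus Hölder continuous with exponent $1/(1+\alpha)$. On a transition manifold, the remaining factor $\delta^\alpha$ can be removed, because every short secant is almost parallel to a longer one.

**Definition 3.8.** Let $L\ge2$. A transition manifold $\mathbb M$ is *$L$-regular* if any two of its points at distance less than $1/L$ lie in the image of a $C^1$ map $\Gamma\colon U\to\mathbb M$ of the following kind. The set $U\subset\mathbb R^r$ is convex, contains a closed unit ball and has diameter at most $L$. For all $\theta,\theta'\in U$,

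$$
\|\Gamma(\theta)-\Gamma(\theta')\|_{1/\rho}\ge L^{-1}|\theta-\theta'|,\qquad\|\Gamma'(\theta)-\Gamma'(\theta')\|_{\rm op}\le L|\theta-\theta'| .
$$

Every compact embedded $C^2$ manifold, possibly with boundary or corners, is $L$-regular for some $L$. The definition does not involve the kernel.

**Theorem 3.9.** *In the setting of Theorem 3.7, assume $\alpha\le1/2$, and let $\mathbb M$ be $L$-regular. Then for all $p,q\in\mathbb M$,*

$$
\|\mu(p)-\mu(q)\|_{\mathbb H}\le\|p-q\|_{1/\rho}\le16A^2L^{8\alpha}\,\|\mu(p)-\mu(q)\|_{\mathbb H}.
$$

*Proof.* Write $\|\cdot\|=\|\cdot\|_{1/\rho}$, and put

$$
\eta=(64A^2L^7)^{-1},\qquad c=A^{-1}(\eta/L)^\alpha\ \ge\ A^{-1}(\eta/L)^{1/2}=8L^3\eta .
$$

Let $h=p-q\neq0$. If $\|h\|\ge\eta/L$, then $\|\mu(h)\|_{\mathbb H}\ge c\|h\|$ by (9).

Otherwise $h=\Gamma(\theta+te)-\Gamma(\theta)$ in some chart, with $|e|=1$ and $0<t<\eta$. Let $\theta_c$ be the center of a unit ball in $U$, and set

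$$
\theta_1=\theta+\eta(\theta_c-\theta),\qquad h_1=\Gamma(\theta_1+\eta e)-\Gamma(\theta_1).
$$

By convexity, $\theta_1$ and $\theta_1+\eta e$ lie in $U$, within distance $\eta L$ of $\theta$. Since $\|h_1\|\ge\eta/L$, the first case applies to $h_1$.

Both $h/t$ and $h_1/\eta$ lie within $L^2\eta$ of $\Gamma'(\theta)e$, and both have norm at least $1/L$. Consequently

$$
\Big\|\frac h{\|h\|}-\frac{h_1}{\|h_1\|}\Big\|\le4L^3\eta\le\frac c2 .
$$

By (5), $\|\mu(h)\|_{\mathbb H}\ge(c/2)\|h\|$. Finally, $2/c=2A(64A^2L^8)^\alpha\le16A^2L^{8\alpha}$. ∎

To obtain (1), let $D\le n$ and $\sigma=n$. Then $S/\sigma\le1$ and $a\le6+b$, and both conditions on $\tau$ hold for $\tau\ge C\log n$. If $\delta\ge e^{-\lambda\tau}$ or $L\le e^{\lambda\tau}$, then $\delta^{-\alpha}$ or $L^\alpha$, respectively, is at most $(2+n)^{C_0\lambda}$.

**Remark 3.10 (Number of simulations).** The algorithm of [5] replaces $\mu(p^\tau_{x_i})$, $i=1,\dots,N$, by an average over $M$ independent simulations. Let $s=1+\sqrt{2\log(N/\eta)}$. By the usual bounded differences argument [12], all $N$ errors are at most $s/\sqrt M$ with probability at least $1-\eta$. Let $\delta_0\le1$ and

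$$
M\ge16s^2A^2\delta_0^{-2-2\alpha}.
$$

By (9), on this event the kernel distance of every pair with $\delta\ge\delta_0$ is estimated with relative error at most $1/2$.

**Remark 3.11 (Quality of the reaction coordinate).** Let $\mathbb M$ be a compact transition manifold with $A\varepsilon\le1$. Let $p^\tau_{x^*}$ be a point of $\mathbb M$ nearest to $p^\tau_x$ in the kernel distance. That distance is at most $\varepsilon$ by (5), so (9) gives $\|p^\tau_x-p^\tau_{x^*}\|_{1/\rho}\le(A\varepsilon)^{1/(1+\alpha)}$. If $\mathcal L\psi=\kappa\psi$ and $\|\psi\|_\rho=1$, the Cauchy–Schwarz inequality yields

$$
|\psi(x)-\psi(x^*)|\le e^{\kappa\tau}(A\varepsilon)^{1/(1+\alpha)} .
$$

The eigenfunction estimate of [6] therefore has a counterpart for the projection computed in $\mathbb H$.

## 4 Lower bounds and illustrative examples

We now show that every normalized kernel loses a power of $n$. Let $\mathbb X=[-\ell,\ell]^n$. Let $w$ be a smooth even function with oscillation $\omega$ on $[-\ell,\ell]$, and let $\kappa$ be the spectral gap of the reflected dynamics on this interval with potential $y^2/2+w(y)$.

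**Theorem 4.1.** *Let $k$ be any continuous positive definite kernel on $\mathbb X$ with $k(y,y)\le1$. Let $1\le j\le n-1$ and $\eta>0$. There are a potential with convexity defect at most $\sqrt j\,\|w'\|_\infty$ and interior points $x_\pm$ such that, for all sufficiently large $\tau$,*

$$
\delta:=\|p^\tau_{x_+}-p^\tau_{x_-}\|_{1/\rho}\ge e^{-(j\kappa+\eta)\tau}
$$

*and*

$$
\|\mu(p^\tau_{x_+})-\mu(p^\tau_{x_-})\|_{\mathbb H}\le2e^{j\omega/2}\binom{n-1}{j}^{-1/2}\delta .
$$

*Proof.* See Appendix A. ∎

That one kernel cannot detect many orthogonal parities is a familiar argument in learning theory; see, e.g., [15]. The additional step here is to realize a parity as the difference of two transition densities started at points.

**Example 4.2 (Dependence on the resolution).** Take $w=0$, so that $b=0$. Testing with the function $y$ shows $\limsup_{\ell\to\infty}\kappa\le1$. Fix an integer $j$ and any $\lambda>j$, and choose $\ell$ with $j\kappa<\lambda$. On pairs with $\delta\ge e^{-\lambda\tau}$, every normalized kernel then has worst-case contraction at least $c_jn^{j/2}$.

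Conversely, (10) with $\sigma=n\log n$ bounds the contraction of these pairs by $n^{\lambda/2+o(1)}$ as $n$ and $\tau/\log n$ tend to infinity. So the coefficient $1/2$ in (10) cannot be improved by any normalized kernel. △

**Example 4.3 (Dependence on the defect).** Take the double well given by $w(y)=-\log\cosh(cy)$ and $\ell=2c$. Then $|w'|\le c$, and the invariant density is proportional to $e^{-(y-c)^2/2}+e^{-(y+c)^2/2}$. Testing with $\max\{-1,\min\{y,1\}\}$ gives $\kappa\le Ce^{-c^2/4}$ for large $c$.

Fix $\lambda>0$, however small, and let $c^2=8\log j$. For large $j$ we get $j\kappa<\lambda$ and defect at most $\sqrt{8j\log j}$. The contraction is again at least $c_jn^{j/2}$. Hence, for large $b$, the exponent in (1) for pairs with $\delta\ge e^{-\lambda\tau}$ must be at least of order $b^2/\log b$. Our upper bound is of order $b^2\log^2b$. △

**Example 4.4 (All pairs).** For $w=0$ and $j=\lfloor n/2\rfloor$, the contraction is at least $2^{n/2}/(C\sqrt n)$. So there is no polynomial bi-Lipschitz bound on the entire fuzzy transition manifold, even for $b=0$. Some restriction, such as the resolution or the regularity used in (1), is necessary. △

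## 5 Conclusion and future work

For Langevin dynamics on convex domains, the kernel embedding of a regular transition manifold is bi-Lipschitz without any hypothesis on Mercer coefficients or mixture decompositions. For a fixed convexity defect and a Gaussian kernel of bandwidth $n$, the distortion is polynomial in $n$. For arbitrary pairs above a prescribed resolution, every normalized kernel suffers a polynomial loss of nearly the same degree.

Several questions remain. The upper and lower bounds on the degree differ by a factor of order $\log^3b$. We have not optimized $C_0$, so the results describe growth rates and are not meant as numerical error estimates. Finally, [5] treats general reversible processes under its hypotheses, whereas our proofs use the diffusion structure. It would be useful to extend them to underdamped dynamics and to nonconvex state spaces.

## A Proofs of the distortion bounds

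**Proof of Lemma 2.3.** We use coupling by change of measure [2]. Start $X$ in $x$ and $Y$ in $y$, driven by the same Brownian motion. Until the two processes meet, give $Y$ the additional drift $h_s=c(s)(X_s-Y_s)/|X_s-Y_s|$, where $c\ge0$ is bounded and deterministic. Afterwards put $Y=X$ and $h=0$.

By convexity of $\mathbb X$, the reflection terms do not increase $r_s=|X_s-Y_s|$. Before the meeting time, therefore,

$$
dr_s\le(-r_s+2b-c(s))\,ds .
$$

Suppose that $c$ forces a meeting by time $t$. Let

$$
Z=\exp\Big(-\frac1{\sqrt2}\int_0^th_s\cdot dW_s-\frac14\int_0^t|h_s|^2ds\Big).
$$

By Girsanov's theorem, under the measure $Z\,d\mathbb P$ the process $Y$ follows the original dynamics. Moreover, $\mathbb EZ^{-1}\le\exp(\frac12\int_0^tc^2)$. For bounded $F$, the Cauchy–Schwarz inequality gives

$$
(\mathbb E_xF(X_t))^2=(\mathbb EF(Y_t))^2\le\mathbb E[Z^{-1}]\,\mathbb E[ZF(Y_t)^2]\le e^{\frac12\int_0^tc^2}\,\mathbb E_yF(X_t)^2 .
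$$

Integrate in $y$ against $\rho$. By duality, $p^t_x$ exists and $\|p^t_x\|_{1/\rho}\le\exp(\frac14\int_0^tc^2)$.

For arbitrary $t$, take $c=2b+D/t$. For $t\ge t_0$, take $c=0$ on $[0,t-1]$, which gives $r_{t-1}\le De^{-(t-1)}+2b\le1+2b$. Then take $c=1+4b$ on $(t-1,t]$. ∎

**Proof of Lemma 3.3.** Write $\rho_s=\rho_0*\gamma_s=e^{-U_s}$ and $g_s=((g\rho_0)*\gamma_s)/\rho_s$. Set

$$
H(s)=\|g_s\|_{\rho_s}^2,\qquad I(s)=\|\nabla g_s\|_{\rho_s}^2 .
$$

We have $H(s)>0$, since Gaussian convolution is injective. The value $g_s(z)$ is the mean of $g$ under the density $\nu_{z,s}(y)\propto\rho_0(y)\gamma_s(z-y)$. By (2), this density has Poincaré constant at most $s/(1+s)$. Differentiation gives

$$
\nabla^2U_s=\frac1s\,\mathrm{Id}-\frac1{s^2}\operatorname{Cov}(\nu_{z,s})\succeq\frac1{1+s}\,\mathrm{Id},\qquad\nabla g_s=\frac1s\operatorname{Cov}_{\nu_{z,s}}(g,y).
$$

The Cauchy–Schwarz and Poincaré inequalities now imply $I(s)\le I(0)$ and

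$$
0\le H(0)-H(s)=\int\operatorname{Var}_{\nu_{z,s}}(g)\,\rho_s(z)\,dz\le sI(0).
$$

Thus $R=I/H$ satisfies $\limsup_{s\downarrow0}R(s)\le R_{\rho_0}(g)$.

As $\mathbb X$ is compact, $\rho_s$ has Gaussian decay, while $g_s$, $U_s$ and their derivatives grow at most exponentially, locally uniformly in $s>0$. This justifies the following integrations by parts. With $\square=\frac12\Delta-\nabla U_s\cdot\nabla$ we have $\partial_sg_s=\square g_s$. For functions $F_s$ of the above growth, $\frac d{ds}\int F_s\rho_s=\int(\partial_s-\square)F_s\,\rho_s$. Taking $F_s=g_s^2$ and $F_s=|\nabla g_s|^2$ gives

$$
H'=-I,\qquad I'=-\int\Big(\|\nabla^2g_s\|_{\rm HS}^2+2\nabla^2U_s(\nabla g_s,\nabla g_s)\Big)\rho_s .
$$

Let $\mathcal L_s=-\Delta+\nabla U_s\cdot\nabla$. Bochner's formula and the Cauchy–Schwarz inequality give

$$
\int\Big(\|\nabla^2g_s\|_{\rm HS}^2+\nabla^2U_s(\nabla g_s,\nabla g_s)\Big)\rho_s=\|\mathcal L_sg_s\|^2_{\rho_s}\ge I^2/H .
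$$

Hence $I'\le-I^2/H-I/(1+s)$, that is, $R'\le-R/(1+s)$. It follows that $R(s)\le R_{\rho_0}(g)/(1+s)$. Integrating $(\log H)'=-R$ proves the lemma. ∎

**Proof of Lemma 3.5.** Let $\|v\|_{\rho_0}=1$ and $s>0$. The entropy inequality and (3) give $\pm s\int\Psi v^2\rho_0\le2\|\nabla v\|_{\rho_0}^2+s^2a^2/2$. Optimizing in $s$ yields the transportation-information inequality (see [13])

$$
\Big|\int\Psi v^2\rho_0\Big|\le2a\,\|v\|_{\rho_0}\|\nabla v\|_{\rho_0}\qquad\text{for all }v\in H^1(\mathbb X). \tag{11}
$$

For (7), let $\|u\|_\rho=1$ and $v=ue^{-V_1/2}$. Then $\|\nabla v\|_{\rho_0}\le R_\rho(u)^{1/2}+b/2$, so (11) gives

$$
\int\Psi u^2\rho\le2aR_\rho(u)^{1/2}+ab\le R_\rho(u)+2a^2 .
$$

Jensen's inequality for the probability density $u^2\rho$ proves (7).

For (8), let $h\neq0$ and $h_t=e^{-t\mathcal L}h$. For $0<t\le1$, put

$$
N(t)=\int h_t^2e^{-t\Psi}\rho,\qquad q^2=\frac1{N(t)}\int|\nabla h_t|^2e^{-t\Psi}\rho .
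$$

The function $v=h_te^{-(t\Psi+V_1)/2}$ satisfies $\|v\|_{\rho_0}^2=N$ and $\|\nabla v\|_{\rho_0}\le(q+a)\sqrt N$. By (11),

$$
N'=-2\int\nabla h_t\cdot\nabla(h_te^{-t\Psi})\,\rho-\int\Psi v^2\rho_0\le\big(-2q^2+2aq+2a(q+a)\big)N\le4a^2N .
$$

Since $N(t)\to\|h\|_\rho^2$ as $t\downarrow0$, estimate (8) follows. ∎

**Proof of Proposition 3.6.** Normalize $\|u\|_\rho=1$. By Jensen's inequality for the spectral measure, $0\le R_\rho(u)\le\Lambda$. We bound $\|\mathcal Lu\|_{\tilde\rho}$ by splitting $\mathcal L$ into a bounded operator and a part that almost annihilates $u$.

*Step 1: the numerical range.* Let $h\in\operatorname{dom}\mathcal L$ be complex-valued with $\|h\|_{\tilde\rho}=1$, and let $v=he^{-\Psi/2}$. Then

$$
\langle\mathcal Lh,h\rangle_{\tilde\rho}=\int\big(\nabla v+\tfrac12v\nabla\Psi\big)\cdot\big(\nabla\bar v-\tfrac12\bar v\nabla\Psi\big)\rho=\xi^2-\eta^2+i\vartheta ,
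$$

where $\xi=\|\nabla v\|_\rho$, $\eta=\frac12\|v\nabla\Psi\|_\rho\le a/2$, and $\vartheta$ is real with $|\vartheta|\le2\xi\eta$. This number lies on the segment between the points $(\xi\pm i\eta)^2$. Hence it lies in the convex parabolic region

$$
\Pi=\{z^2:|\operatorname{Im}z|\le a/2\}.
$$

The theorem of [9] states that $\|\phi(T)\|\le(1+\sqrt2)\sup_{W(T)}|\phi|$ for every operator $T$ on a finite-dimensional Hilbert space and every $\phi$ holomorphic near its numerical range $W(T)$. Apply it to $\mathcal L$ on the span of finitely many eigenfunctions, with the inner product of $L^2_{\tilde\rho}$. The norms of $L^2_\rho$ and $L^2_{\tilde\rho}$ are equivalent, so we can pass to the limit. For $\phi$ holomorphic near $\Pi$ and bounded on $\Pi$, we obtain

$$
\|\phi(\mathcal L)u\|_{\tilde\rho}\le(1+\sqrt2)\sup_\Pi|\phi|\ \|u\|_{\tilde\rho}. \tag{12}
$$

*Step 2: a spectral cutoff.* Put

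$$
\Omega=3(\Lambda+a^2),\qquad j=\big\lceil\Omega e^{2\sqrt{2\Omega}/a}\big\rceil,
$$

$$
\chi(\zeta)=\tanh^{2j}(\sqrt\zeta/a),\qquad\phi(\zeta)=\zeta(1-\chi(\zeta)).
$$

As $\tanh^2$ is even, these functions are holomorphic near $\Pi$. For $\zeta\in\Pi$ write $\sqrt\zeta/a=s+it$ with $s\ge0$ and $|t|\le1/2$. Since $\cos2t>0$,

$$
|\tanh(s+it)|^2=\frac{\cosh2s-\cos2t}{\cosh2s+\cos2t}\le1,\qquad|\cosh(s+it)|^2\ge\frac{e^{2s}}4 .
$$

Using $|1-w^j|\le j|1-w|$ for $|w|\le1$, we get

$$
|\phi(\zeta)|\le a^2\big(s^2+\tfrac14\big)\min\{2,\,4je^{-2s}\}.
$$

The function $(s^2+\frac14)e^{-2s}$ is nonincreasing, so the right-hand side is largest at $s=\frac12\log(2j)$. From $\log x\le\sqrt x$ with $x=4\Omega/a^2$ we get

$$
a\log(2j)\le a\log(4\Omega)+2\sqrt{2\Omega}\le2a\log a+5\sqrt\Omega .
$$

Therefore

$$
\sup_\Pi|\phi|\le\tfrac12a^2\big(1+\log^2(2j)\big)\le C(\Lambda+a^2\log^2a). \tag{13}
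$$

*Step 3: the remainder.* For real $s\ge0$ we have $\tanh^2s\le1-e^{-2s}$. By the choice of $j$, this gives $\chi(\zeta)\le e^{-\Omega}$ on $[0,2\Omega]$. Also $\zeta e^{-\zeta}\le e^{-\zeta/2}$ for $\zeta\ge0$. Hence $0\le\zeta e^{-\zeta}\chi(\zeta)\le e^{-\Omega}$ on $[0,\infty)$. Write

$$
\mathcal L\chi(\mathcal L)u=e^{-\mathcal L}\big[\mathcal Le^{-\mathcal L}\chi(\mathcal L)\big]e^{2\mathcal L}u .
$$

By (8), the hypothesis and (7),

$$
\|\mathcal L\chi(\mathcal L)u\|_{\tilde\rho}\le e^{2a^2-\Omega+2\Lambda}=e^{-\Lambda-a^2}\le\|u\|_{\tilde\rho}.
$$

Together with (12) and (13), this gives $\|\mathcal Lu\|_{\tilde\rho}\le C(\Lambda+a^2\log^2a)\|u\|_{\tilde\rho}$.

*Step 4: the gradient.* Finally,

$$
\|\nabla u\|_{\tilde\rho}^2=\langle\mathcal Lu,u\rangle_{\tilde\rho}+\int u\,\nabla u\cdot\nabla\Psi\,\tilde\rho\le\|\mathcal Lu\|_{\tilde\rho}\|u\|_{\tilde\rho}+\tfrac12\|\nabla u\|^2_{\tilde\rho}+\tfrac12a^2\|u\|_{\tilde\rho}^2 ,
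$$

and the claim follows. ∎

**Proof of Theorem 4.1.** Write points of $\mathbb X$ as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $m_w\propto e^{-y^2/2-w}$ and $m_0\propto e^{-y^2/2}$ be probability densities on $[-\ell,\ell]$. Let $\varphi$ be the Neumann eigenfunction for $\kappa$, normalized in $L^2_{m_w}$. By Sturm–Liouville theory, $\kappa$ is simple, $\varphi$ is odd, and we may take $\varphi'>0$ on $(-\ell,\ell)$.

*Step 1: a parity that the kernel barely detects.* Let $\nu\propto e^{-|y|^2/2-(1+j\kappa)z^2/2}$ be a probability density on $\mathbb X$. For $J\subset\{1,\dots,n-1\}$ with $|J|=j$, put

$$
h_J=\prod_{i\in J}\frac{\varphi\,m_w}{m_0}(y_i).
$$

By parity these functions are orthogonal in $L^2_\nu$. Since $m_w/m_0\le e^\omega$, we have $\|h_J\|_\nu^2\le e^{j\omega}$. The operator $h\mapsto\mu(h\nu)$ from $L^2_\nu$ to $\mathbb H$ has squared Hilbert–Schmidt norm $\int k(x,x)\nu(x)\,dx\le1$. We can therefore fix $J$ with

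$$
\|\mu(h_J\nu)\|_{\mathbb H}^2\le e^{j\omega}\binom{n-1}j^{-1}. \tag{14}
$$

*Step 2: the potential.* Let $\Phi=z\prod_{i\in J}y_i+c(|y|^2+z^2)$, with $c$ so large that $\Phi$ is convex on $\mathbb X$. For $\epsilon\ge0$, put

$$
V^\epsilon=\tfrac12|y|^2+\tfrac12(1+j\kappa)z^2+\epsilon\Phi+\sum_{i\in J}w(y_i).
$$

Its convexity defect is at most $\sqrt j\,\|w'\|_\infty$. Denote its invariant density by $\rho^\epsilon$. Its generator is $\mathcal L^\epsilon=\mathcal L^0+\epsilon\nabla\Phi\cdot\nabla$, with domain independent of $\epsilon$.

The potential is invariant under the group of coordinate sign changes $s$ with $s_z=\prod_{i\in J}s_i$. Thus $\mathcal L^\epsilon$ preserves the space $E$ of functions satisfying $u(sx)=s_zu(x)$ for all such $s$. We have $E=E_1\oplus E_2$. Here $E_1$ consists of the functions that are odd in each $y_i$, $i\in J$, and even in all other variables. The space $E_2$ consists of those that are odd in $z$ and even in all other variables.

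On $E_1$, the lowest eigenvalue of $\mathcal L^0$ is $j\kappa$. It is simple, with eigenfunction $\psi_0=\prod_{i\in J}\varphi(y_i)$. On $E_2$ we have $\mathcal L^0\ge1+j\kappa$, by (2) in the variable $z$.

By the min-max principle, the lowest eigenvalue $\kappa_\epsilon$ of $\mathcal L^\epsilon$ on $E$ is simple for small $\epsilon$ and tends to $j\kappa$ as $\epsilon\to0$. With a suitable sign, its normalized eigenfunction $\psi_\epsilon$ tends to $\psi_0$ in $H^1$. By elliptic regularity, the convergence is also smooth on compact interior sets.

*Step 3: the eigenfunction separates two points.* Let $x_\pm=(0,\pm\ell/2)$. Let $v_\epsilon$ be the $E_2$-component of $-\psi_\epsilon/\epsilon$. Functions in $E_1$ vanish at $y=0$, so $\psi_\epsilon(x_\pm)=\mp\epsilon v_\epsilon(x_+)$.

By the eigenvalue equation, $(\mathcal L^0-\kappa_\epsilon)v_\epsilon$ is the $E_2$-component of $\nabla\Phi\cdot\nabla\psi_\epsilon$. Hence $v_\epsilon$ converges, in $L^2$ and smoothly in the interior, to the solution $v\in E_2$ of

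$$
(\mathcal L^0-j\kappa)v=F,\qquad F=z\sum_{i\in J}\varphi'(y_i)\prod_{l\in J\setminus\{i\}}y_l\varphi(y_l).
$$

On $\{z>0\}$ we have $F\ge0$ and $F\not\equiv0$. Let $\tilde v$ be the odd extension in $z$ of $\min\{v,0\}|_{z>0}$. Testing the equation with $\tilde v$ gives

$$
\|\tilde v\|_{\rho^0}^2\le\|\nabla\tilde v\|_{\rho^0}^2-j\kappa\|\tilde v\|_{\rho^0}^2=\langle F,\tilde v\rangle_{\rho^0}\le0 .
$$

So $v\ge0$ and $\mathcal L^0v\ge0$ on $\{z>0\}$. As $v\not\equiv0$, the strong maximum principle gives $v(x_+)>0$. Consequently $\psi_\epsilon(x_+)\ne0$ for small $\epsilon>0$.

*Step 4: conclusion.* As $\epsilon\to0$, we have $\psi_\epsilon\rho^\epsilon\to\psi_0\rho^0=h_J\nu$ in $L^1$. By (5) and (14), we can fix $\epsilon>0$ so small that $\kappa_\epsilon$ is simple on $E$, $\kappa_\epsilon<j\kappa+\eta$, $\psi_\epsilon(x_+)\neq0$, and

$$
\|\mu(\psi_\epsilon\rho^\epsilon)\|_{\mathbb H}<2e^{j\omega/2}\binom{n-1}j^{-1/2}.
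$$

By symmetry, $u_\tau=(p^\tau_{x_+}-p^\tau_{x_-})/\rho^\epsilon$ lies in $E$. Its coefficient along $\psi_\epsilon$ is $2e^{-\kappa_\epsilon\tau}\psi_\epsilon(x_+)$, and all other modes in $E$ decay strictly faster. Thus

$$
e^{\kappa_\epsilon\tau}u_\tau\to2\psi_\epsilon(x_+)\,\psi_\epsilon\quad\text{in }L^2_{\rho^\epsilon}\text{ as }\tau\to\infty .
$$

Both assertions follow. ∎
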